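# Separating Linear from Index Effects of Time in Longitudinal Partially Linear Single-Index Models: Minimax Rates and a Threshold at Six Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how nonlinear the link of a longitudinal partially linear single-index model must be before one can decide whether time belongs in the index. There are $n$ subjects, $m$ common visit times and one other, continuous, index covariate. The errors are sub-Gaussian with unknown within-subject dependence, and the link has $s$ square-integrable derivatives. The index coefficient of time is either zero or has absolute value in a fixed interval. For every visit schedule we determine the minimax separation rate within a factor $\sqrt{\log n}$. It is governed by simultaneous rational approximation of the visit times. Equally spaced visits allow no uniformly consistent decision. For badly approximable schedules we obtain the exact rates: $n^{-s/\{2s+2/(m-2)\}}$ for $m=3,4,5$, and $\{(\log n)^{2/(m+2)}/n\}^{2s/(4s+1)}$ for $m\ge6$. No schedule has a better power of $n$. Thus each visit from the third to the sixth improves the best exponent, and later visits do not. The exponents are unchanged for baseline covariates whose index coefficients are unknown.

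**Keywords:** Diophantine approximation; longitudinal data; minimax testing; partially linear single-index models; structure identification.

## 1 Introduction

Partially linear single-index models let some covariates act linearly while the others act through an unknown function of one linear combination; see Carroll et al. (1997). For longitudinal data, Chen et al. (2015) developed generalized estimating equations for these models. Cai & Wang (2016) combined such equations with the marginal kernel method of Wang (2003) to obtain semiparametric efficiency.

This efficiency theory takes the division of the covariates as given. Cai & Wang (2016) divide them by inspecting scatter plots, and they close by posing the problem of distinguishing linear covariates from index covariates. They also assume, for simplicity, that index covariates are continuous. Time is a natural covariate about which to ask their question, and it is in the index in their CD4 analysis. When visits follow a schedule, however, time takes only a few values.

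Several lines of work are related. Lian & Liang (2016) separate linear from index covariates by penalization, for a fixed link. Zhang et al. (2011) treat the analogous problem for additive models. Ichimura (1993) recognized that a periodic link can destroy identification of the coefficient of a discrete covariate, and Horowitz & Härdle (1996) estimate such coefficients under a weak monotonicity condition. Two visits give a shape-invariant model of the kind studied by Härdle & Marron (1990).

On the minimax side, the rate for detecting that a univariate regression function is nonlinear is $n^{-2s/(4s+1)}$; see Ingster & Suslina (2003). Comminges & Dalalyan (2013) test a given index direction under a continuous design, and Collier (2012) tests whether two curves are shifts of each other. Diophantine approximation was used in boxcar deconvolution by Johnstone & Raimondo (2004), and badly approximable vectors in its multichannel version by De Canditiis & Pensky (2006). We borrow the idea of counting small Fourier multipliers from that work. There the operator is known and the function is to be estimated, whereas here the operator depends on the coefficient under test. We know of no earlier minimax rate for the separation problem of Cai & Wang (2016).

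In this paper we find that rate for a scheduled time covariate, with the link allowed to approach a straight line. There are two obstructions. Suppose that the nonlinear part of the link has size $\rho$, so that smoothness permits frequencies up to $K\asymp\rho^{-1/s}$. If it is spread over all these frequencies, it is invisible unless $n\rho^2\gtrsim K^{1/2}$. If it sits at one frequency that nearly returns to the same phase at every visit, it may be plainly visible and still not reveal the role of time. Dirichlet's theorem always supplies such a frequency, and it forces $n\rho^2\gtrsim K^{2/(m-2)}$. The two exponents meet at $m=6$.

We show that, for every schedule, these two mechanisms determine the rate up to a logarithmic factor. For badly approximable schedules we also determine that factor. It is absent for $m\le5$. For $m\ge6$ it is a power of $\log n$ that depends on $m$, and it comes from links that combine the two mechanisms.

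Section 2 states the problem and describes the tests. Section 3 gives the theoretical results, Section 4 gives examples, and Section 5 concludes. Assumptions and proofs are in Appendices A–E.

## 2 Methodology

Consider the model
$$
Y_{ij}=X_{ij}^T\beta+\lambda t_j+\phi(Z_{ij}+\theta t_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}
$$
Here $m\ge2$ is fixed, and the schedule $t=(t_1,\dots,t_m)$ is expressed in units such that $t_1=0$ and $t_2=1$. The scalar $Z_{ij}$ is continuous and may or may not vary within subjects. For an integer $s\ge1$, the link satisfies
$$
\int_{\mathbb R}\{\phi^2+(\phi^{(s)})^2\}\le L^2. \tag{2}
$$
Let $\|\cdot\|$ be the norm of $L_2[0,1]$, and let $\Pi$ be the projection onto the orthogonal complement of the affine functions. We test
$$
H_0:\ \theta=0\qquad\text{against}\qquad H_1(\rho):\ \theta_-\le|\theta|\le\theta_+,\quad \|\Pi\phi\|\ge\rho .
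$$
Under both hypotheses $\beta$, $\lambda$ and $\phi$ are unknown, as are the covariate and error distributions, subject to (2) and Appendix A. Some nonlinearity is necessary, since an affine link confounds $\theta$ with $\lambda$.

Fix $\alpha\in(0,1)$. The *separation radius* $\rho_n^*(t)$ is the infimum of those $\rho$ for which some test has maximal type I and type II error probabilities summing to at most $\alpha$.

Write $d=m-2$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. Define
$$
\eta_k=\max_{j}|e(kt_j)-1|,\qquad
r_n(t)=\max\Big[n^{-2s/(4s+1)},\ \sup_{k\ge1}\min\Big\{k^{-s},\frac1{\sqrt n\,\eta_k}\Big\}\Big], \tag{3}
$$
where $k$ runs over the integers and $1/0=\infty$. Also define
$$
\rho_n=\begin{cases}n^{-s/\{2s+2/(m-2)\}},& m=3,4,5,\\[2pt] \{(\log n)^{2/(m+2)}/n\}^{2s/(4s+1)},& m\ge6.\end{cases} \tag{4}
$$

The tests use the following notation. Let $\mu_j(u)=\lambda t_j+\phi(u+\theta t_j)$ on $[0,1]$. Let $\Delta_j$ be $\mu_j-\mu_1$ minus its mean, and put $\Delta=(\Delta_2,\dots,\Delta_m)$. Thus $\Delta=0$ under $H_0$. For a function $f$ on $[0,1]$ with Fourier coefficients $f_l$, and a set $B$ of integers, define the energy near $B$ by
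$$
\mathcal E_B(f)=\sum_{b\in B}\sum_{l\in\mathbb Z}\frac{|f_l|^2}{1+(l-b)^2},\qquad \mathcal E_B(\Delta)=\sum_j\mathcal E_B(\Delta_j).
$$

Let $\chi$ be the convolution of $1_{[0,1]}*1_{[0,1]}$ with a smooth probability density supported in $(0,1)$. Put
$$
\chi_j(x)=\sum_{l\ge0}\{\chi(x-l)-\chi(x-t_j-l)\}.
$$
For a trial value $\theta\in[\theta_-,\theta_+]$ and a window $w\in\{\chi,\chi_2,\dots,\chi_m\}$, let
$$
L_k^w(f)=\int w(x)f(\theta x)e(-kx)\,dx .
$$
When $\eta_k>0$, take a $j$ attaining the maximum in (3) and set
$$
D_k(\Delta)=\frac{\eta_k}{e(kt_j)-1}\big\{L_k^{\chi}(\Delta_j)-e(kt_j)L_k^{\chi_j}(\Delta_2)\big\}. \tag{5}
$$

We describe the tests for positive $\theta$. Negative values are covered by repeating them with $1-Z_{ij}$ in place of $Z_{ij}$. The inputs are an integer $K$, a set $S\subset\{1,\dots,K\}$ and sufficiently large constants $C_1,\dots,C_4$.

1. Split the subjects into four nearly equal groups, and split $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. In each group, use the subjects with $Z_{i1}\in[0,1]$ to regress $Y_{i1}$ on $X_{i1}$ and the bin indicators, obtaining $\hat\beta$. Let $\hat\mu_j$ be the step function of bin averages of $Y_{ij}-X_{ij}^T\hat\beta$, and form $\hat\Delta$ from it. The *cross-product estimate* of a quadratic form is the associated symmetric bilinear form evaluated at the estimates from two groups.

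2. (Global test.) Let $P_K$ be the projection onto piecewise polynomials of degree less than $s$ on $K$ equal intervals, and let $B_0=\{1,\dots,\lfloor K/\theta_-\rfloor\}$. Reject if the cross-product estimate of $n\|P_K\Delta_2\|^2+n\mathcal E_{B_0}(\Delta)$ exceeds $C_1\sqrt K$.

3. (Scan.) For each $\theta$ in a grid of mesh $n^{-3}$ in $[\theta_-,\theta_+]$, compute $x_k=L_k^\chi(\Pi\hat\mu_1)$ from group 1 and $z_k=D_k(\hat\Delta)$ from group 2. Reject if, at some grid point,
$$
\sqrt n\,\Big|\sum_{k\in S}\bar x_kz_k/\eta_k\Big|>C_2\sqrt{\log n}\;V,\qquad V^2=\sum_{k\in S}|x_k|^2/\eta_k^2 .
$$

4. (Selected frequencies.) Put $R=\lceil(\log n)^{1/(d+4)}\rceil$ and $H=\lfloor\log_2(K/R^d)\rfloor$. Rank $k=1,\dots,K$ by increasing $\eta_k$. For $0\le h\le H$, let the shell $S_h$ consist of the $k$ with ranks in $[2^h,2^{h+1})$, and let $g_h=1+\min(h,H-h)$. Call the shell *outer* if $g_h\le g_*=(\log n)^{1/20}$, and *inner* otherwise.

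   For each outer shell, consider all unions $U$ of $J_h=\lceil C_3g_h^2\rceil$ sets, not necessarily distinct, of the form
$$
B_h(\theta)=\{\lfloor k/\theta\rfloor:k\in S_h\},\qquad \theta\in[\theta_-,\theta_+].
$$
   Let $\hat U_h$ maximize the cross-product estimate of $\mathcal E_U(\Pi\mu_1)$ from groups 1 and 2. Reject if the cross-product estimate of $n\mathcal E_{\hat U_h}(\Delta)$ from groups 3 and 4 exceeds $C_4g_h^22^{h/2}$.

*Procedure I* uses Steps 1–3, with $K=\lfloor\{2r_n(t)\}^{-1/s}\rfloor$ and $S=\{1,\dots,K\}$. It never rejects if $K=0$. *Procedure II* uses all four steps, with $K=\lceil\rho_n^{-1/s}\rceil$ and $S$ the union of the inner shells. Each procedure rejects when any of its steps does.

**Remark 1** Step 3 pays a logarithmic price for searching over $\theta$. Step 4 reduces this price by searching in the link itself, where the signal is stronger than in the differences between visits. It need not find the true $\theta$. It only has to find a small set of frequencies that carries enough of the signal.

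## 3 Theoretical properties

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of "sufficiently large $n$", depend only on $\alpha,m,s,L$, the covariate dimensions and the constants in the assumptions being used.

### 3.1 Theory for an arbitrary schedule

Our first result is proved in Appendix C.

**THEOREM 1** *Under Assumptions 1–3, for sufficiently large $n$ and every schedule $t$,*
$$
c\,r_n(t)\le\rho_n^*(t)\le C\sqrt{\log n}\;r_n(t).
$$
*Procedure I attains the upper bound.*

The constants do not depend on $t$, so the schedule may change with $n$. For $m\ge3$, put
$$
\kappa_m=\frac{s}{2s+\max\{2/(m-2),\,1/2\}} .
$$
We evaluate (3) in three ways.

First, if $Qt_j$ is an integer for every $j$, for some positive integer $Q$, then $\eta_Q=0$ and $r_n(t)\ge Q^{-s}$.

Second, Dirichlet's theorem gives, for every schedule and every $K\ge1$, some $k\le K$ with $\eta_k\le CK^{-1/d}$. Taking $K\asymp n^{1/(2s+2/d)}$ yields $r_n(t)\ge cn^{-\kappa_m}$.

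Third, the set of $(t_3,\dots,t_m)$ with $\eta_k\le\{k\log^2(2k)\}^{-1/d}$ has measure at most $C/\{k\log^2(2k)\}$. By the Borel–Cantelli lemma, almost every schedule lies in only finitely many of these sets and has no $\eta_k$ equal to zero. For such a schedule $r_n(t)\le n^{-\kappa_m+o(1)}$.

Together with Theorem 1, these observations prove the following.

**THEOREM 2** *Let Assumptions 1–3 hold and let $n$ be sufficiently large.*

*(i) If all visit times are multiples of $1/Q$ for a positive integer $Q$, then $\rho_n^*(t)\ge cQ^{-s}$. This covers two visits and any equally spaced schedule.*

*(ii) If $m\ge3$, every schedule satisfies $\rho_n^*(t)\ge cn^{-\kappa_m}$.*

*(iii) If $m\ge3$, Lebesgue-almost every fixed schedule satisfies $\rho_n^*(t)=n^{-\kappa_m+o(1)}$.*

The exponent $\kappa_m$ equals the exponent $2s/(4s+1)$ for detecting nonlinearity if and only if $m\ge6$.

### 3.2 Theory for badly approximable schedules

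Assumption 4 requires $\eta_k\ge c_*k^{-1/d}$ for all $k$, which is the best order that Dirichlet's theorem allows. Under it the logarithmic gap can be closed. The proof is in Appendix D.

**THEOREM 3** *Let $m\ge3$. Under Assumptions 1–4, for sufficiently large $n$,*
$$
c\rho_n\le\rho_n^*(t)\le C\rho_n ,
$$
*with $\rho_n$ given by (4). Procedure II attains the upper bound.*

By Theorem 2(ii), these schedules are optimal among all schedules up to a constant when $m\le5$, and up to a power of $\log n$ when $m\ge6$.

**Remark 2** The lower bounds hold for each fixed covariate distribution satisfying Assumption 1 and for Gaussian errors with any fixed nonsingular covariance. They hold even when these distributions, $\beta$ and $\lambda$ are known. A correctly specified working covariance therefore cannot improve the rates in Theorem 3. The bounds also limit estimation: below them, no estimator of $\theta$ is uniformly consistent, since thresholding $|\hat\theta|$ at $\theta_-/2$ would give a test.

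### 3.3 Theory for an index with several covariates

Now let $X_i$ and $Z_i$ be vectors recorded at baseline, and consider
$$
Y_{ij}=X_i^T\beta+\lambda t_j+\phi(Z_i^Ta+\theta t_j)+\varepsilon_{ij}, \tag{6}
$$
where the unit vector $a$ is unknown under both hypotheses. The following result is proved in Appendix E.

**THEOREM 4** *Suppose that Assumptions 2 and 3 hold, and that Assumption 1 holds for $(X_i,Z_i^Ta)$ for every unit vector $a$. Then the bounds of Theorems 1 and 2 hold for the separation radius in model (6).*

## 4 Examples

An explicit schedule satisfying Assumption 4 is
$$
t_1=0,\qquad t_j=j-2+2^{(j-2)/(m-1)},\quad j=2,\dots,m. \tag{7}
$$
Indeed, $t_2,\dots,t_m$ form a basis of a real number field of degree $m-1$, and such a basis gives a badly approximable vector (Schmidt, 1980, Chapters II and IV). Table 1 gives the rates for links with two derivatives, the order of smoothness used by Cai & Wang (2016).

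**Table 1:** Order of the separation radius in model (1) when $s=2$.

| Visits | Equally spaced | Schedule (7) |
|---|---|---|
| 2 | $1$ | $1$ |
| 3 | $1$ | $n^{-1/3}$ |
| 4 | $1$ | $n^{-2/5}$ |
| 5 | $1$ | $n^{-3/7}$ |
| 6 | $1$ | $n^{-4/9}(\log n)^{1/9}$ |
| $m\ge7$ | $1$ | $n^{-4/9}(\log n)^{8/(9m+18)}$ |

To see the obstruction concretely, take $m=3$, so that (7) is $(0,1,1+\sqrt2)$. Since $70\sqrt2=98.9949\ldots$, we have $\eta_{70}<0.032$. Consider a link proportional to $\cos(140\pi u/\theta)$. Deleting time from the index changes the mean response at every visit by less than $3.2\%$ of the amplitude of the link.

Observations within a subject are allowed to be independent. Theorems 1–3 therefore also apply when $t_1,\dots,t_m$ are the dose levels of $m$ independent groups of equal size.

## 5 Concluding remarks

In this paper, we determined when a scheduled time covariate can be assigned to the linear part or to the index. The answer depends on the arithmetic of the schedule. Six visits are necessary, and suitably placed six are sufficient, to make the assignment at the same power of $n$ as is needed to detect nonlinearity.

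Several questions remain. The exact logarithmic factor is established only for model (1) with a badly approximable schedule. For $m\ge6$, a schedule that changes with $n$ might reduce it. Our procedures use the smoothness $s$ and the constants in the assumptions, and Step 4 involves an exhaustive search. They serve to establish rates, and we have not studied their finite-sample performance.

## A Assumptions

The constant $M\ge1$ is fixed and large enough that Assumption 1 can be met.

**ASSUMPTION 1** Subjects are independent and identically distributed, with $|X_{ij}|\le M$ and $|Z_{ij}|\le M$. Each $Z_{ij}$ has a density that is at most $M$ everywhere and at least $1/M$ on $[0,1]$. If $X$ is present, the smallest eigenvalue of $E\{1(0\le Z_{i1}\le1)\operatorname{cov}(X_{i1}\mid Z_{i1})\}$ is at least $1/M$.

**ASSUMPTION 2** Conditionally on all covariates of subject $i$, $E\exp(v^T\varepsilon_i)\le\exp(M|v|^2)$ for all $v\in\mathbb R^m$.

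**ASSUMPTION 3** We have $t_1=0$, $t_2=1$ and $0\le t_j\le T$ for all $j$. The constants $0<\theta_-<\theta_+$ satisfy $\theta_+(T+3)\le1$.

**ASSUMPTION 4** For some $c_*>0$, $\eta_k\ge c_*k^{-1/d}$ for every integer $k\ge1$.

Assumptions 1 and 2 permit arbitrary within-subject dependence and require no smoothness of the design density. Assumption 3 makes the index ranges at different visits overlap. Assumption 4 is used only in Theorem 3.

## B Preliminary lemmas

Below, "with high probability" means with probability at least $1-\alpha/100$, which is arranged by the choice of constants.

**Lemma 1** *After modification on an event of probability at most $\alpha/100$ determined by the group, the estimate from each group satisfies $\sqrt n(\hat\mu-\mu)=\xi+\zeta$. Here $\|\zeta\|\le C$ and $E\exp\langle\xi,f\rangle\le\exp(C\|f\|^2)$ for all $f\in L_2[0,1]^m$.*

*Proof.* By the Chernoff bound, outside an event of probability $Cn\exp(-c\sqrt n)$, each bin contains between $c\sqrt n$ and $C\sqrt n$ observations from each visit. On the exceptional event set $\xi=0$. Otherwise let $\xi_j$ be $\sqrt n$ times the step function of bin averages of the errors.

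Then $\langle\xi,f\rangle$ is a linear combination of errors. The sum of its squared coefficients is at most
$$
C\sqrt n\sum_j\sum_{\text{bins }I}\Big(\int_If_j\Big)^2\le C\|f\|^2,
$$
so Assumption 2 gives the bound on $\xi$.

The squared oscillation of $\mu_j$ on a bin $I$ is at most $|I|\int_I(\mu_j')^2$. Hence binning changes $\mu_j$ by at most $Cn^{-1/2}$ in norm. For the same reason, the within-bin sum of squares of the values $\mu_1(Z_{i1})$ is at most $C$.

The within-bin Gram matrix of the $X_{i1}$ equals the Gram matrix centred at the population bin means, minus a nonnegative definite matrix of expected trace $O(\sqrt n)$. By Assumption 1 and Chebyshev's inequality, its smallest eigenvalue is at least $cn$ with probability tending to one. Thus $\hat\beta-\beta=O_p(n^{-1/2})$, uniformly over the model. Since $X$ is bounded, the remainder $\zeta$ has norm at most $C$ with high probability. Set it to zero otherwise. ∎

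We work with the modified estimates from now on. The same representation holds for $\Pi\hat\mu_1$ and $\hat\Delta$, which are bounded linear functions of $\hat\mu$.

**Lemma 2** *Let $f$ be $\Pi\mu_1$ or $\Delta$. Let $W$ be a nonnegative operator with norm at most $C$ and trace at most $D$, and put $E_W=n\langle f,Wf\rangle$. For $y\ge1$, with probability at least $1-Ce^{-y}$, the cross-product estimate of $E_W$ has error at most*
$$
C\big(\sqrt{yE_W}+\sqrt{yD}+y\big).
$$

*Proof.* Let $(\xi,\zeta)$ and $(\xi',\zeta')$ belong to the two groups. The terms linear in the noise are at most $C\sqrt{yn}\|Wf\|\le C\sqrt{yE_W}$. By independence of the groups, $\langle\zeta,W\xi'\rangle$ and $\langle\xi,W\zeta'\rangle$ are at most $C\sqrt y$ in absolute value, and $|\langle\xi,W\xi'\rangle|\le C\sqrt y\|W\xi'\|$. Each bound fails with probability at most $Ce^{-y}$. Also $|\langle\zeta,W\zeta'\rangle|\le C$.

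As in Hsu et al. (2012), introduce an independent centred Gaussian element $G$ with covariance $W^2$. For small $c$,
$$
E\exp(c\|W\xi'\|^2)=E\exp(\sqrt{2c}\,\langle\xi',G\rangle)\le E\exp(2cC\|G\|^2)\le e^{CD}.
$$
Hence $\|W\xi'\|^2\le C(D+y)$ with probability at least $1-e^{-y}$. ∎

The form $\mathcal E_B$ is additive in $B$, has operator norm at most $C$, and has trace at most $C|B|$. Lemma 2 thus shows that, with high probability, Step 2 accepts under $H_0$. It also shows that Step 2 rejects with high probability when
$$
n\|P_K\Delta_2\|^2+n\mathcal E_{B_0}(\Delta)\ge C\sqrt K. \tag{8}
$$

**Lemma 3** *For every trial value $\theta$, the maps $f\mapsto(L_k^wf)_k$ and $\Delta\mapsto(D_k\Delta)_k$ into $\ell_2$ have norm at most $C$. Suppose that the trial value is the true coefficient, and put $\psi_k=L_k^\chi(\phi)$ and $b_k=\lfloor k/\theta\rfloor$. Then, for $k,K\ge1$,*
$$
\psi_k=L_k^\chi(\Pi\mu_1),\qquad D_k(\Delta)=\eta_k\psi_k\quad\text{if }\eta_k>0, \tag{9}
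$$
$$
|\psi_k|^2\le C\mathcal E_{\{b_k\}}(\Pi\mu_1),\qquad \eta_k^2|\psi_k|^2\le C\mathcal E_{\{b_k\}}(\Delta), \tag{10}
$$
$$
\|\Pi\phi\|^2\le C\Big(\sum_{k=1}^K|\psi_k|^2+\|P_K\Delta_2\|^2+K^{-2s}\Big). \tag{11}
$$
*The integers $b_k$ are distinct.*

*Proof.* The function $\chi$ is supported in $(0,3)$, and $\sum_{l\in\mathbb Z}\chi(x+l)=1$. Hence every $\chi_j$ is supported in $(0,T+3)$ and has bounded $C^1$ norm. By Assumption 3, $L_k^w$ uses only the values of its argument on $[0,1]$. The numbers $L_k^wf$ are the Fourier coefficients of the periodization of $w(x)f(\theta x)$, so Parseval's identity gives the norm bounds. The $b_k$ are distinct because $\theta<1$.

The Fourier transform of $\chi$ has double zeros at the nonzero integers. Therefore $L_k^\chi$ annihilates affine functions for $k\ne0$. Since $\mu_1=\phi$ on $[0,1]$, this proves the first part of (9). Next,
$$
\chi_j(x)-\chi_j(x-1)=\chi(x)-\chi(x-t_j).
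$$
Taking Fourier transforms shows that $L_k^{\chi_j}$ annihilates constants for $k\ne0$. A change of variables and the same identity give
$$
L_k^\chi\{\phi(\cdot+\theta t_j)\}=e(kt_j)\big[\psi_k+L_k^{\chi_j}\{\phi(\cdot+\theta)-\phi\}\big].
$$
Hence the expression in braces in (5) equals $\{e(kt_j)-1\}\psi_k$, which completes (9).

For (10), write $L_k^wf=\int_0^1f(u)v(u)e(-b_ku)\,du$, where
$$
v(u)=\theta^{-1}w(u/\theta)\,e\{-(k/\theta-b_k)u\}.
$$
The function $v$ vanishes at $0$ and $1$ and has bounded $C^1$ norm. Thus its Fourier coefficients satisfy $\sum_l(1+l^2)|v_l|^2\le C$. The Cauchy–Schwarz inequality gives $|L_k^wf|^2\le C\mathcal E_{\{b_k\}}(f)$, and (10) follows from (9).

For (11), subtract a linear function from $\phi$ to obtain $\phi_*$ with $\phi_*(u+\theta)-\phi_*(u)=\Delta_2(u)$ on $[0,1]$. The periodic function
$$
\psi(x)=\sum_l\chi(x+l)\phi_*\{\theta(x+l)\}
$$
has Fourier coefficients $\psi_k$ for $k\ne0$. For $u\in[0,1]$,
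$$
\psi(u/\theta)-\phi_*(u)=\sum_l\chi(u/\theta+l)\{\phi_*(u+l\theta)-\phi_*(u)\}.
$$
Only terms with $u+l\theta\in[0,1]$ contribute. Each difference telescopes into at most $1/\theta_-$ values of $\pm\Delta_2$ at points of $[0,1]$. Consequently
$$
\|\Pi\phi\|^2\le C\sum_{k\ne0}|\psi_k|^2+C\|\Delta_2\|^2.
$$
Finally, $|\psi_{-k}|=|\psi_k|$. Condition (2) and the smoothness of $\chi$ give $\sum_{k\ne0}k^{2s}|\psi_k|^2\le C$ and $\|\Delta_2-P_K\Delta_2\|\le CK^{-s}$. This proves (11). ∎

We call $A(S)=n\sum_{k\in S}|\psi_k|^2$ the *mass* of $S$.

**Lemma 4** *Let $K\le n$ and $\eta_k>0$ on $S$. Under $H_0$, the rejection probability of Step 3 is smaller than any prescribed power of $1/n$ when $C_2$ is large enough. If the true $\theta$ lies in $[\theta_-,\theta_+]$, Step 3 rejects with high probability provided that*
$$
A(S)\ge C\Big\{\log n\,\max_{k\in S}\eta_k^{-2}+\Big(\log n\sum_{k\in S}\eta_k^{-2}\Big)^{1/2}\Big\}. \tag{12}
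$$

*Proof.* Given group 1, the sum in Step 3 is a linear functional of $\hat\Delta$ with norm at most $CV$. Lemma 1 and a union bound over the grid prove the first assertion.

For the second, use the grid point nearest to $\theta$. This changes $(L_k^w)_{k\le K}$ by at most $CK^{3/2}n^{-3}$ in operator norm, so (9) holds up to an $\ell_2$ error of order $n^{-3/2}$. By Lemma 1 and Markov's inequality, with high probability
$$
n\Big|\sum_S\bar x_kz_k/\eta_k\Big|\ge A(S)-C\sqrt{A(S)}-C\sqrt n\,V
$$
and
$$
nV^2\le2A(S)\max_S\eta_k^{-2}+C\sum_S\eta_k^{-2}.
$$
Under (12), the first quantity exceeds $C_2\sqrt{n\log n}\,V$. ∎

## C Proof of Theorem 1 on arbitrary schedules

### Upper bound

We first show that the sum in (12) is controlled by its largest term and by $K$, whatever the schedule.

**Lemma 5** *If $\eta=\min_{1\le k\le K}\eta_k>0$, then $\sum_{k\le K}\eta_k^{-2}\le C(K+\eta^{-2})\log(4/\eta)$.*

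*Proof.* Put $\tau=(t_3,\dots,t_m)$, and let $\delta_k$ be the sup-norm distance from $k\tau$ to $\mathbb Z^d$. Then $4\delta_k\le\eta_k\le2\pi\delta_k$. Let $N(y)$ count the $k\in\{1,\dots,K\}$ with $\delta_k\le y$. By dyadic summation it suffices to prove that
$$
N(y)\le Cy^2(K+\eta^{-2}),\qquad 0<y\le1/2.
$$
Consider the lattice $\Lambda=\{(k,k\tau-p):k\in\mathbb Z,\ p\in\mathbb Z^d\}$ and the box $\mathcal B=[-K,K]\times[-y,y]^d$.

Suppose first that $\Lambda\cap\mathcal B$ spans at most two dimensions. The $N(y)$ corresponding vectors $k\tau-p$ then lie in a subspace of dimension at most two and have sup-norm at most $y$. They are at distance at least $\eta/(2\pi)$ from each other and from zero. Hence $N(y)\le Cy^2/\eta^2$.

Otherwise, at least three of the successive minima $\sigma_1,\dots,\sigma_{d+1}$ of $\mathcal B$ with respect to $\Lambda$ are at most one. For a symmetric convex body in dimension $d+1$, Henk (2002) gives
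$$
|\Lambda\cap\mathcal B|\le2^{d}\prod_l(1+2/\sigma_l).
$$
Take independent lattice vectors attaining the minima. Their integer combinations with $l$th coefficient at most $1/\{(d+1)y\sigma_l\}$ in absolute value lie in $y^{-1}\mathcal B$. Therefore
$$
|\Lambda\cap y^{-1}\mathcal B|\ge c\prod_l\max\{1,1/(y\sigma_l)\}\ge cy^{-3}N(y).
$$
But $y^{-1}\mathcal B=[-K/y,K/y]\times[-1,1]^d$ contains at most $CK/y$ lattice points. Hence $N(y)\le CKy^2$. ∎

Write $r=r_n(t)$. If $r>1/2$, the alternative at separation $C\sqrt{\log n}\,r$ is empty by (2). Otherwise $K\ge1$ and $K^{-s}\le Cr$. For $k\le K$ we have $k^{-s}>r$, so (3) implies $\eta_k^{-2}\le nr^2$. Since $r\ge n^{-2s/(4s+1)}$, we also have $\sqrt K\le nr^2$.

By Lemma 5, the right sides of (8) and (12) are at most $Cnr^2\log n$. If $\|\Pi\phi\|$ exceeds a large multiple of $r\sqrt{\log n}$, then (11) implies that (8) or (12) holds. The type I error was bounded in Appendix B. This proves the upper bound.

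### Lower bound

Fix the covariate distribution, put $\beta=0$ and $\lambda=0$, and take standard normal errors independent of the covariates. Any other nonsingular Gaussian covariance is covered by rescaling and adding independent noise.

All links below are multiplied by a fixed smooth compactly supported cutoff. It equals one on an interval containing $[0,1]$ and all possible index values.

Put $\delta=(1-\alpha)/4$. It suffices to find two priors that give probability at least $1-\delta$ to the respective hypotheses and whose mixtures are within $\delta$ in total variation. Every test then has error sum at least $1-3\delta>\alpha$.

*One frequency.* Fix $k$, and let
$$
\phi(u)=2\rho\cos(2\pi ku/\theta_-),\qquad \rho=c\min\{k^{-s},1/(\sqrt n\,\eta_k)\}.
$$
For small $c$, condition (2) holds. Since $k/\theta_-\ge4$, direct integration gives $\|\Pi\phi\|\ge\rho$. With this link, the mean responses under $\theta=0$ and $\theta=\theta_-$ differ by at most $2\rho\eta_k$. The Kullback–Leibler divergence is therefore at most $2mn\rho^2\eta_k^2\le2mc^2$. Pinsker's inequality gives the second term of (3).

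*Many frequencies.* This is a version of the classical argument in Ingster & Suslina (2003). Let $w\ge0$ be smooth and supported in $(0,1)$, with $\int w^2=1$. Let $G$ be the centred stationary Gaussian process with covariance
$$
\Gamma(x)=\int w(u)w(u+x)\,du.
$$
Thus $\Gamma(0)=1$, $0\le\Gamma\le1$, and $\Gamma$ vanishes outside $(-1,1)$. Take $\rho=c_2n^{-2s/(4s+1)}$, $K=\lfloor(c_1/\rho)^{1/s}\rfloor$ and $\phi(u)=\rho G(Ku)$. We record three facts, which are used again in Appendix D.

(a) We have $E\{\phi^{(l)}(u)\}^2\le C\rho^2K^{2l}\le Cc_1^2$ for $l\le s$. By Markov's inequality, (2) holds with probability at least $1-\delta/2$ if $c_1$ is small.

(b) Suppose that a centred stationary Gaussian link has variance $\rho^2$, and that the integral of its absolute covariance over $[-1,1]$ is $o(\rho^2)$. Then $\|\phi\|^2$ has mean $\rho^2$ and variance $o(\rho^4)$, and the projection of $\phi$ onto the affine functions has expected squared norm $o(\rho^2)$. Hence $\|\Pi\phi\|\ge\rho/2$ with probability tending to one. Here that integral is $O(\rho^2/K)$.

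(c) Since $K=O(n^{2/5})$, the Chernoff bound shows that, with probability tending to one, every interval of length $2/K$ contains at most $Cn/K$ of the $Z_{ij}$.

Use this prior with $\theta=\theta_-$ under the alternative, and take $\phi=0$ under the null. Condition on covariates satisfying (c). The two distributions of the response vector are $N(0,I+F)$ and $N(0,I)$, where $F$ is nonnegative definite. Each row of $F$ has at most $Cn/K$ nonzero entries, each at most $\rho^2$. With $\|\cdot\|_F$ denoting the Frobenius norm, the divergence is at most
$$
\|F\|_F^2/4\le Cn^2\rho^4/K.
$$
This is as small as required when $c_2$ is small. We obtain the first term of (3), completing the proof. ∎

## D Proof of Theorem 3 on exact rates

### Upper bound

By Assumption 4, the points $k\tau$, $0\le k\le K$, are $cK^{-1/d}$-separated on the $d$-dimensional torus. A packing argument shows that the ordered values of $\eta_k$ satisfy
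$$
\eta_{(l)}\ge c(l/K)^{1/d},\qquad 1\le l\le K. \tag{13}
$$
The choice of $K$ in Procedure II gives
$$
n\rho_n^2\asymp A_n:=\max(K^{2/d},K^{1/2}R^2).
$$

*Type I error.* Steps 2 and 3 were treated in Appendix B. For Step 4, condition on groups 1 and 2, and apply Lemma 2 with $D=CJ_h2^h$ and $y=C'g_h$. The resulting bound is below $C_4g_h^22^{h/2}$ when $C_4$ is large. The total failure probability $C\sum_he^{-C'g_h}$ is small when $C'$ is large.

*Type II error.* Suppose that $A=n\|\Pi\phi\|^2\ge C_*A_n$, where $C_*$ will be chosen last. By (11), for a constant $c_0>0$ that does not depend on $C_1,\dots,C_4$ or $C_*$,
$$
n\|P_K\Delta_2\|^2+A(\{1,\dots,K\})\ge4c_0A .
$$
Hence one of four cases occurs.

*Case 1: $n\|P_K\Delta_2\|^2\ge c_0A$.* Then (8) holds.

*Case 2: the frequencies of rank at least $2^{H+1}$ have mass at least $c_0A$.* These have $\eta_k\ge c/R$ by (13). Then (10) gives
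$$
n\mathcal E_{B_0}(\Delta)\ge cA/R^2\ge cC_*\sqrt K,
$$
and (8) holds again.

*Case 3: the union $S$ of the inner shells has mass at least $c_0A$.* Its ranks lie between $c2^{g_*}$ and $CK2^{-g_*}$. By (13),
$$
\max_S\eta_k^{-2}\le CK^{2/d}2^{-2g_*/d},\qquad
\sum_S\eta_k^{-2}\le\begin{cases}CK^{2/d}\log n,&d\le2,\\ CK2^{-g_*/3},&d\ge3.\end{cases}
$$
Since $2^{g_*}$ grows faster than every power of $\log n$, the right side of (12) is $o(A_n)$. Thus Step 3 rejects with high probability.

*Case 4: the outer shells have mass at least $c_0A$.* Since $\sum_hg_h^{-2}<4$, some outer shell satisfies
$$
A(S_h)\ge c_0A/(4g_h^2). \tag{14}
$$
Each $\lfloor k/\theta\rfloor$ is monotone in $\theta$, so there are at most $CK^2$ distinct sets $B_h(\theta)$. There are thus at most $(CK^2)^{J_h}$ candidate unions. Apply Lemma 2 with $y=CJ_h\log n$, noting that $n\mathcal E_{\mathbb Z}(\Pi\mu_1)\le CA$. With high probability, all the estimates of $n\mathcal E_U(\Pi\mu_1)$ have error at most
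$$
\epsilon_h=C\big(\sqrt{J_hA\log n}+J_h\sqrt{2^h\log n}+J_h\log n\big).
$$

For each of the $J_h$ sets forming $\hat U_h$, consider the part covered by none of the others. These parts are disjoint, so one of them has $n\mathcal E(\Pi\mu_1)\le CA/J_h$. Replace the corresponding set by $B_h(\theta)$, with $\theta$ the true coefficient. The result is another candidate union. Since $\hat U_h$ maximizes the estimated energy,
$$
n\mathcal E_{B_h(\theta)\setminus\hat U_h}(\Pi\mu_1)\le CA/J_h+2\epsilon_h. \tag{15}
$$

Because $g_h\le1+H-h$ and $\log n\le R^{d+4}$,
$$
g_h^4\sqrt{2^h\log n}\le C\sqrt{2^H\log n}\le C\sqrt K R^2\le CA/C_* .
$$
The first and third terms of $\epsilon_h$ are $o(A/g_h^2)$, since $g_h\le g_*$ and $A\ge\sqrt K$. Choosing first $C_3$ and then $C_*$ large therefore makes the right side of (15) an arbitrarily small multiple of $A/g_h^2$.

By (10) and (14), at least half the mass of $S_h$ then lies at frequencies with $b_k\in\hat U_h$. Applying (10) and (13) gives
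$$
n\mathcal E_{\hat U_h}(\Delta)\ge c(2^h/K)^{2/d}A/g_h^2. \tag{16}
$$

It remains to compare (16) with the threshold in Step 4. We claim that
$$
g_h^4K^{2/d}2^{h(1/2-2/d)}\le CA_n .
$$

- If $d\le3$, the exponent of $2^h$ is negative and $g_h\le h+1$, so the left side is at most $CK^{2/d}$.
- If $d=4$, the left side is at most $(\log n)^{1/5}\sqrt K\le R^2\sqrt K$.
- If $d\ge5$, the exponent is positive, $g_h\le1+H-h$ and $2^H\le K$, so the left side is at most $C\sqrt K$.

Thus (16) is at least $cC_*g_h^22^{h/2}$. Lemma 2, applied conditionally on groups 1 and 2, shows that Step 4 rejects with high probability when $C_*$ is large.

### Lower bound

For $m\le5$, use Theorem 2(ii). Let $m\ge6$, and keep the conventions of Appendix C. Put $\rho=c_2\rho_n$ and $K=\lfloor(c_1/\rho)^{1/s}\rfloor$, with $R$ as in Step 4. Given any $\epsilon>0$, a small enough $c_2$ ensures that
$$
n^2\rho^4/K\le\epsilon R^4 . \tag{17}
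$$

For $v=(v_2,\dots,v_m)\in\mathbb Z^{m-1}$, write $v\cdot t=\sum_{j\ge2}v_jt_j$. Khintchine's transference theorem states that a vector is badly approximable if and only if the associated linear form is (Schmidt, 1980, Chapter IV). Assumption 4 therefore gives
$$
|v\cdot t|\ge c|v|^{-d},\qquad v\ne0. \tag{18}
$$

We make a random link almost invariant under the visit shifts by averaging over a large box of shifts, in the manner of Følner (1955). Let $q_v$ be proportional to $\prod_j(R-|v_j|)_+$, normalized so that $\sum_vq_v^2=1$. Put $\omega(v)=\sum_{v'}q_{v'}q_{v'+v}$.

Let $\iota_1=0$, and let $\iota_2,\dots,\iota_m$ be the coordinate vectors. Then $0\le\omega\le1$, $\omega(0)=1$, $\omega$ vanishes for $|v|_\infty>2R$, and
$$
1-\omega(\iota_j-\iota_{j'})=\tfrac12\sum_v(q_{v+\iota_j}-q_{v+\iota_{j'}})^2\le CR^{-2}. \tag{19}
$$

Under the null, take $\phi(u)=\rho G(Ku)$. Under the alternative, take $\theta$ uniform on $[\theta_-,\theta_+]$ and
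$$
\phi(u)=\rho\sum_vq_v\,G\{K(u+\theta\,v\cdot t)\}.
$$
Given $\theta$, this process has covariance function
$$
\rho^2\sum_v\omega(v)\Gamma\{K(x+\theta\,v\cdot t)\}.
$$
By (18), only $v=0$ contributes when $|x|\le1/K$ and $n$ is large. In particular the process has variance $\rho^2$, and fact (a) applies. Since $t_2=1$, only $O(R^d)$ vectors $v$ contribute when $|x|\le2M+1$: each choice of $v_3,\dots,v_m$ leaves a bounded number of choices of $v_2$. Hence fact (b) applies as well. The two priors therefore give probability at least $1-\delta$ to $H_0$ and $H_1(\rho/2)$, respectively.

Condition on covariates satisfying (c). The response vector is $N(0,I+F_0)$ under the null. Under the alternative, given $\theta$, it is $N(0,I+F_0+W+F_\theta)$. Writing $x=Z_{ij}-Z_{i'j'}$, the entries of these matrices in row $(i,j)$ and column $(i',j')$ are
$$
\begin{aligned}
F_0&:\quad\rho^2\Gamma(Kx),\\
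W&:\quad\rho^2\{\omega(\iota_j-\iota_{j'})-1\}\Gamma(Kx),\\
F_\theta&:\quad\rho^2\sum_{v\ne0}\omega(v-\iota_j+\iota_{j'})\Gamma\{K(x+\theta\,v\cdot t)\}.
\end{aligned}
$$
The entries of $F_\theta$ lie in $[0,\rho^2]$. By (18), $W$ and $F_\theta$ have disjoint supports.

By (c), all three matrices have absolute row sums at most $C\rho^2nR^d/K$. By (17), their operator norms are thus at most $K^{-1/2}(\log n)^C$. Moreover, (17) and (19) give
$$
\|W\|_F^2\le C\frac{n^2\rho^4}{KR^4}\le C\epsilon,\qquad
\|F_\theta\|_F^2\le\rho^2\,\mathbf 1^TF_\theta\mathbf 1\le C\frac{n^2\rho^4R^d}{K}\le C\epsilon\log n. \tag{20}
$$

Let $\theta'$ be an independent copy of $\theta$. For fixed $x$ and $0<|v|_\infty\le2R+1$, inequality (18) gives
$$
P(|x+\theta'\,v\cdot t|<1/K)\le CR^d/K.
$$
Every entry of $EF_{\theta'}$ is therefore at most $C\rho^2R^{2d+1}/K$. Put $\Omega=\operatorname{tr}(F_\theta F_{\theta'})$. By (20),
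$$
0\le\Omega\le C\epsilon\log n,\qquad E\Omega\le(\log n)^C/K .
$$
Since $K\ge n^{1/(4s+1)}$ for large $n$, a small enough $\epsilon$ gives
$$
Ee^{\Omega/2}\le1+n^{C\epsilon}E\Omega=1+o(1). \tag{21}
$$

Finally, set
$$
T_\theta=(I+F_0)^{-1/2}(W+F_\theta)(I+F_0)^{-1/2}.
$$
A Gaussian integral shows that the second moment, under the null, of the likelihood ratio of the two mixtures is $E\det(I-T_\theta T_{\theta'})^{-1/2}$. The operator norms above decay as a power of $n$, while the squared Frobenius norms in (20) are $O(\log n)$. Expanding the logarithm therefore gives, uniformly in $\theta$ and $\theta'$,
$$
-\log\det(I-T_\theta T_{\theta'})=\operatorname{tr}\{(W+F_\theta)(W+F_{\theta'})\}+o(1)=\|W\|_F^2+\Omega+o(1).
$$
By (20) and (21), the second moment is at most $e^{C\epsilon}+o(1)$. For small $\epsilon$, the total variation distance is therefore below $\delta$. Hence $\rho_n^*(t)\ge c_2\rho_n/2$. ∎

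## E Proof of Theorem 4 on several index covariates

The lower bounds follow by fixing $a$.

For the upper bound, take an $n^{-2}$-net of the unit sphere with polynomially many points. For each net point $a'$, run Procedure I with $Z_i^Ta'$ as the scalar covariate. Raise the threshold in Step 2 to $C_1\sqrt K\log n$, and reject if any run rejects.

The bin counts in the proof of Lemma 1 are valid for all net points simultaneously, with probability tending to one. Under $H_0$,
$$
Y_{ij}-Y_{i1}=\lambda t_j+\varepsilon_{ij}-\varepsilon_{i1}.
$$
Each subject falls in the same bin at every visit, and $X_i^T\hat\beta$ cancels from the differences. Hence, for every $a'$, $\sqrt n\hat\Delta$ consists only of the sub-Gaussian term of Lemma 1. Lemma 2 with $y=C\log n$, Lemma 4 and a union bound control the type I error.

Under the alternative, use the net point nearest to $a$. Condition (2) gives $|\phi(u)-\phi(u')|\le C|u-u'|^{1/2}$, so replacing $a$ by this point changes each mean response by at most $C/n$. The change is absorbed into $\zeta$ in Lemma 1. The raised threshold is at most $Cn\,r_n(t)^2\log n$, so the power argument of Appendix C applies.

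This proves the bounds of Theorem 1 in model (6). Those of Theorem 2 follow as in Section 3.1. ∎
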